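# Sample covariance spectral norm error at its exact fluctuation scale – a barrier view

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic recently gave a formula for the limit of $\mathbb E\|\hat\Sigma-\Sigma\|$ for Gaussian data with a well-conditioned covariance and a sample size proportional to the dimension. We prove a finite-sample version for every sample size, dimension and covariance, and for data whose coordinates may be dependent and have only $4+\varepsilon$ moments. The error equals an explicit number $\delta$ up to fluctuations of an explicit size $\tau$, with no logarithmic loss.

The scale $\tau$ is at most $2^{1/3}\delta/\sqrt r$, where $r$ is the effective rank, and it has order $n^{-2/3}$ at a regular edge. For Gaussian data, $\tau^2$ is the order of the variance for every $n$ and $\Sigma$. For i.i.d. coordinates, the formula is asymptotically exact, uniformly as $r\to\infty$, if and only if the fourth moment is finite.

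**Index Terms:** Sample covariance error; universality; barrier method.

## 1 Introduction

Let $\hat\Sigma$ be the sample covariance of $n$ independent vectors in $\mathbb R^d$ with covariance $\Sigma$, and let $\Delta=\|\hat\Sigma-\Sigma\|$ be its error in the spectral norm. The order of $\Delta$ is well understood. Recent work, including [1], determines its value.

To use such a value on a given data set, one must know which distributions it applies to and how far $\Delta$ can be from it at the actual $n$ and $\Sigma$. This paper addresses both questions without any condition on the spectrum of $\Sigma$ or on the ratio $n/d$.

### 1.1 Relevant prior work

***Order of the error:*** Let $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Koltchinskii and Lounici [2] proved that $\mathbb E\Delta\asymp\|\Sigma\|(\sqrt{r/n}+r/n)$ for Gaussian data. Dimension-free bounds for heavy tails appear in [3].

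***Value of the error:*** For $\Sigma=I$ the value is given by the Bai–Yin law [4]. For general $\Sigma$ and Gaussian data, the 2022 version of Han's preprint [5] states a two-sided approximation of $\Delta$ by an expected supremum of Gaussian widths, with relative error $O(r^{-1/2})$. This is the sharpest general statement that we know of.

Bandeira, Cipolloni, Schröder and van Handel [6] proved two-sided bounds in terms of a free model. Their error depends on the dimension and has order $n^{-1/4}(\log n)^{3/4}$ in the proportional regime. The edges of the free model are computed in [7], and [8] gives non-Gaussian extensions, again with logarithms. Stojnic [1] uses random duality theory to obtain a closed form for $\lim\mathbb E\Delta$. That result assumes Gaussian data, $n/d\to\alpha$, and eigenvalues in a fixed interval.

***Edge fluctuations:*** Tracy–Widom limits for $\lambda_{\max}(\hat\Sigma)$ were proved in [9–12]. Chen and Lyu [13] extended them to vectors whose quadratic forms concentrate in every $L^p$. For general $\Sigma$, these theorems require a regular edge and restrictions on the relative sizes of $n$ and $d$.

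***Sample-by-sample methods:*** The idea of adding rank-one terms while moving a barrier is due to Batson, Spielman and Srivastava [14]. It was applied to sample covariances in [15], and with sharp constants for $\Sigma=I$ in [16]. Our update rule is a signed version of the one that Cheng and Montanari [17] use for ridge regression. It is also a discrete analogue of the characteristic flows used for edge rigidity in [18].

### 1.2 Our contributions

Section 2 defines two explicit numbers $\delta$ and $\tau$ that depend only on $n$ and $\Sigma$. The first is the finite-sample form of the expression in [1]. We prove the following.

- **Universality at scale $\tau$ (Theorem 4).** Suppose that quadratic forms of the whitened data concentrate in $L^p$ for a single $p>2$. Then, for all $n,d,\Sigma$,
$$\mathbb P(|\Delta-\delta|>x\tau)\le Cx^{-(p-2)/6},\qquad \tau\le 2^{1/3}\delta/\sqrt r .$$
This covers independent coordinates with $4+\varepsilon$ moments and all centered log-concave distributions.
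- **Optimality for every covariance (Theorem 5).** For Gaussian data, $\operatorname{Var}\Delta\asymp\mathbb E(\Delta-\delta)^2\asymp\tau^2$ with absolute constants.
- **The exact moment condition (Theorem 6).** For i.i.d. coordinates, $\Delta/\delta\to1$ in $L^1$ uniformly as $r\to\infty$ if and only if the fourth moment is finite.

Thus the relative rate $r^{-1/2}$ of [5] extends to dependent, heavy-tailed data, and it is only the worst case. At a regular edge in the setting of [1], the rate improves from $n^{-1/2}$ to $n^{-2/3}$. There, Theorem 7 combines our bound with [13] to identify the next term of $\mathbb E\Delta$.

The main new step is that the traces of the first three powers of one real resolvent obey a closed system of approximate recursions. This system locates the extreme eigenvalue from both sides.

## 2 Sample covariance error – mathematical preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $\ell_k$ norm of a vector. Let $p\ge2$ and $K\ge1$. Independent vectors $Z_1,\dots,Z_n\in\mathbb R^d$ satisfy condition $Q(p,K)$ if
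$$\mathbb E Z_iZ_i^T=I,\qquad \|Z_i^TAZ_i-\operatorname{tr}A\|_{L^p}\le K\|A\|_F\quad\text{for all }i\text{ and all symmetric }A. \tag{1}$$

In the following two cases $K$ does not depend on $d$.

- The coordinates are independent and standardized, with bounded $2p$-th moments [19, Lemma B.26].
- The vectors are isotropic and log-concave. Letwin [20, Theorem 1.2] proved that $\operatorname{Var}(Z^TAZ)\le8\|A\|_F^2$. The $L^p$ and $L^2$ norms of a quadratic polynomial in a log-concave vector are comparable, with a constant depending only on $p$ [21].

Set
$$W=\frac1n\sum_{i=1}^nZ_iZ_i^T,\qquad \hat\Sigma=\Sigma^{1/2}W\Sigma^{1/2},\qquad \Delta=\|\hat\Sigma-\Sigma\| .$$
Condition (1) passes to subspaces. For $\Sigma\ne0$ we may therefore restrict to its range and assume that its eigenvalues $\sigma_i$ are positive.

For $u>\|\Sigma\|$ put
$$e_i=\frac{\sigma_i}{u-\sigma_i},\qquad \psi_k=\frac1n\sum_ie_i^k ,$$
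and let $y=y(u)\in(0,1)$ solve $y^2/(1-y)=\psi_1$. Define
$$t(u)=\frac{uy}{1-y}=u(y+\psi_1)=\frac u2\Big(\psi_1+\sqrt{\psi_1^2+4\psi_1}\Big). \tag{2}$$
Theorem 3 shows that $t$ has a unique minimizer $u_*$, characterized by $\psi_2=y^2$. A star denotes evaluation at $u_*$. Our two quantities are
$$\boxed{\ \delta=\min_{u>\|\Sigma\|}t(u),\qquad \tau=\frac{u_*}{2-y_*}\Big(1+\frac{\psi_3(u_*)}{y_*^3}\Big)^{1/3}n^{-2/3}.\ } \tag{3}$$

**Remark 1.** In the notation of [1], $\alpha=n/d$, $\hat\gamma_x=-u_*$ and $\phi_1=\alpha\psi_2$. Hence $\delta=\hat\gamma_x\sqrt{\phi_1}/(\sqrt{\phi_1}-\sqrt\alpha)$, which is the expression in the main theorem of [1] before the limit is taken. For $\Sigma=I$ we get $\delta=2\sqrt{d/n}+d/n$, and $\tau$ is the Tracy–Widom scale of [9].

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p$ and $K$.

## 3 Characterizing $\Delta$ via a moving barrier

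The argument has four steps:

1. representing the error through a deformed eigenvalue problem;
2. determining the effect of one sample on a barrier for that problem;
3. handling all $n$ samples;
4. choosing the starting point of the barrier.

We then combine these steps and check that the result is optimal.

### 3.1 Finding an algebraic representation

Let $H\succ0$ and $\epsilon\in\{+1,-1\}$, and suppose that $\beta=1+\epsilon\operatorname{tr}H/\sqrt n$ is positive. Define
$$L_\epsilon(H)=\lambda_{\max}\big(\epsilon\sqrt n\,(W/\beta-I)-H^{-1}\big).$$
The *parameters* of $H$ are
$$\rho=\|H\|_F,\qquad s=1-\rho^2,\qquad \kappa=\big(\operatorname{tr}H^3+n^{-1/2}\rho^3\big)^{1/3},\qquad \omega=\frac{\kappa}{\sqrt s}\quad(\text{if }\rho<1). \tag{4}$$
They satisfy $n^{-1/6}\rho\le\kappa\le2^{1/3}\rho$. Multiplying $H$ by a number in $(0,1)$ decreases $\rho$, $\kappa$ and $\omega$.

Given $u>\|\Sigma\|$ and $v\ge y$, we use
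$$H_v=\frac{\Sigma(uI-\Sigma)^{-1}}{\sqrt n\,v},\qquad \beta_v=1+\frac{\psi_1}{v}\le\beta_y=\frac1{1-y}.$$
The function $f(\mu)=\lambda_{\max}(\hat\Sigma-\mu\Sigma)$ is convex and decreasing. For real $z$,
$$\frac{\beta_v}{\sqrt n}\Sigma^{1/2}\big[\sqrt n(W/\beta_v-I)-H_v^{-1}-\sqrt n zI\big]\Sigma^{1/2}=\hat\Sigma-\beta_v(1-v+z)\Sigma-u(v+\psi_1)I .$$
Congruence preserves the sign of the largest eigenvalue. Hence
$$L_+(H_v)-\sqrt n z\quad\text{and}\quad f\big(\beta_v(1-v+z)\big)-t(u)-u(v-y)\quad\text{have the same sign.} \tag{5}$$

### 3.2 Determining the effect of one sample

Fix $\epsilon$. A *state* is a matrix $G\succ0$ with $\epsilon\operatorname{tr}G<1$. To a state we attach
$$\beta=\frac1{1-\epsilon\operatorname{tr}G},\qquad P=\beta G,\qquad \eta=\|P\|_F,\qquad a=\eta^{-2},\qquad b=\eta^{-6}\operatorname{tr}P^3 .$$
Note that $\beta=1+\epsilon\operatorname{tr}P$. A sample $Z$ updates the state by
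$$(G')^{-1}=G^{-1}+\epsilon\beta I-\epsilon ZZ^T. \tag{6}$$

Let $c_1\le1/2$ be a small absolute constant. If $\eta\le c_1$, put
$$Q=P(I+\epsilon P)^{-1},\qquad q_j=Z^TQ^jZ,\qquad \xi=1+\max_{1\le j\le4}\frac{|q_j-\operatorname{tr}Q^j|}{\|Q^j\|_F}.$$
Otherwise put $\xi=1$. By (1), $\|\xi\|_{L^p}\le5K$. The event $\Omega=\{\eta\xi\le c_1\}$ therefore satisfies $\mathbb P(\Omega^c)\le C\eta^p$.

For a number $m\ge0$, we write $Y=\mathcal E(m)$ if
$$|Y|\le C_0\,m\eta\xi\ \text{ on }\Omega,\qquad |\mathbb E\,Y1_\Omega|\le C\,m\eta^2 .$$
Here $C_0$ is absolute and does not depend on $c_1$.

**Theorem 1.** *Let $G$ be a deterministic state, let $Z$ satisfy (1), and put $m_j=1+b^{j/3}\eta$. On $\Omega$, the matrix $G'$ is a state, and*
$$\beta'=\beta+\beta\eta^2\mathcal E(m_2),\qquad a'=a-1+\mathcal E(m_3),\qquad b'=b+\epsilon+\mathcal E(m_4). \tag{7}$$

*Proof.* We may assume $\eta\le c_1$, since otherwise $\Omega$ is empty. We use three rules.

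- If $|Y|\le C_0m\eta^2\xi^2$ on $\Omega$, then $Y=\mathcal E(m)$. In particular, deterministic terms of size $O(m\eta^2)$ are $\mathcal E(m)$, and $\mathcal E(m)\mathcal E(m')=\mathcal E(mm')$.
- If $\mathbb EY=0$ and $|Y|\le C_0m\eta\xi$ everywhere, then $Y=\mathcal E(m)$. This follows from $1_{\Omega^c}\le\eta\xi/c_1$.
- If $m\le4$, then $(1+\mathcal E(m))^k=1+\mathcal E(m)$ for integers $|k|\le3$. Indeed, $|\mathcal E(m)|\le1/2$ on $\Omega$ when $c_1$ is small, and the first rule handles the Taylor remainder.

Put $\theta=b^{1/3}$ and $\nu=(\operatorname{tr}P^3)^{1/3}=\theta\eta^2$. Since $\|P\|\le\nu\le\eta$, we have $\theta\eta\le1$. Expanding the products gives
$$m_2\le m_2^2\le2m_3,\qquad b\eta^2\le m_3,\qquad \eta^2m_3\le2,\qquad m_2^3+m_2m_3+b\eta^2m_3\le C_0m_4. \tag{8}$$

Since $\operatorname{tr}Q=\operatorname{tr}P+O(\eta^2)$ and $\|Q\|_F\le2\eta$, we have $\beta-\epsilon q_1=1+\mathcal E(1)$. This is positive on $\Omega$. Also $G^{-1}+\epsilon\beta I=\beta Q^{-1}\succ0$. Hence $G'\succ0$ on $\Omega$, and the Sherman–Morrison formula gives
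$$R:=\beta G'=Q+\gamma\,QZZ^TQ,\qquad \gamma=\frac{\epsilon}{\beta-\epsilon q_1}=\epsilon+\mathcal E(1).$$

For $j=1,2,3$, monotonicity of Schatten norms gives
$$\|Q^{j+1}\|_F=O(\nu^{j+1}),\qquad \operatorname{tr}Q^{j+1}=\operatorname{tr}P^{j+1}+O(\nu^{j+2}),$$
$$\operatorname{tr}Q^j=\operatorname{tr}P^j-j\epsilon\operatorname{tr}P^{j+1}+O(\nu^{j+2}).$$
Moreover, $\nu^{j+1}\le\eta^{2j+1}m_{j+1}$, $\nu^{j+2}\le\eta^{2j+2}m_{j+1}$ and $\operatorname{tr}P^{j+1}\le\eta^{2j}m_{j+1}$. The rules now yield
$$\gamma q_{j+1}=\epsilon\operatorname{tr}P^{j+1}+\eta^{2j}\mathcal E(m_{j+1}),\qquad \operatorname{tr}Q^j+j\gamma q_{j+1}=\operatorname{tr}P^j+\eta^{2j}\mathcal E(m_{j+1}).$$
Together with (8), this gives
$$\begin{aligned}
\operatorname{tr}R&=\operatorname{tr}Q+\gamma q_2=\operatorname{tr}P+\eta^2\mathcal E(m_2),\\
\operatorname{tr}R^2&=\operatorname{tr}Q^2+2\gamma q_3+(\gamma q_2)^2=\eta^2+\eta^4+\eta^4\mathcal E(m_3),\\
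\operatorname{tr}R^3&=\operatorname{tr}Q^3+3\gamma q_4+3\gamma^2q_2q_3+(\gamma q_2)^3=\eta^6\big(b+3b\eta^2+\epsilon+\mathcal E(m_4)\big).
\end{aligned}$$

The first line shows that $\beta(1-\epsilon\operatorname{tr}G')=\beta-\epsilon\operatorname{tr}R=1+\mathcal E(\eta^2m_2)$, which is positive on $\Omega$. So $G'$ is a state. This quantity equals $\beta/\beta'$, and the formula for $\beta'$ follows.

Since $P'=(\beta'/\beta)R$, the other two lines give
$$a'=\frac{a}{1+\eta^2}\big(1+\mathcal E(\eta^2m_3)\big),\qquad b'=\frac{b+3b\eta^2+\epsilon+\mathcal E(m_4)}{(1+\eta^2)^3}\big(1+\mathcal E(\eta^2m_3)\big).$$
The deterministic parts are $a-1+O(\eta^2)$ and $b+\epsilon+O(\eta^2+b\eta^4)$. A last use of (8) proves (7). ∎

### 3.3 Handling all $n$ samples

Let $H,\epsilon,\beta$ be as in Section 3.1. Start from the state $G_0=H/(\beta\sqrt n)$, for which $\beta_0=\beta$ and $P_0=H/\sqrt n$. Apply (6) with $Z_1,Z_2,\dots$ in turn. As long as the iterates are states,
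$$G_k^{-1}=G_0^{-1}+\epsilon w_kI-\epsilon\sum_{i\le k}Z_iZ_i^T,\qquad w_k=\sum_{i=0}^{k-1}\beta_i. \tag{9}$$
Put
$$N=a_0=\frac n{\rho^2},\qquad J=N-n=\frac{ns}{\rho^2},\qquad \ell=(b_0+n)^{1/3},\qquad V_k=w_k+(n-k)\beta_k .$$

**Theorem 2.** *Assume $Q(p,K)$, $\rho<1$ and $\omega\le1$. Let $\pi=\omega^{p-2}$ if $p>2$, and $\pi=\rho^2/s$ if $p=2$. With probability at least $1-C\pi$, the matrices $G_0,\dots,G_n$ are states and, for all $k\le n$,*
$$|a_k-(N-k)|\le\frac J2,\quad |b_k-b_0-\epsilon k|\le\frac{\ell^3}4,\quad |\beta_k-\beta_0|\le\frac{\beta_0}2,\quad |V_k-n\beta_0|\le\beta_0\sqrt n\,\kappa. \tag{10}$$
*On this event $L_\epsilon(H)\le\kappa$. If $\epsilon=+1$, then also $L_+(H)\ge-10\,\omega^{-5}\kappa$.*

*Proof.* We first record some deterministic bounds:
$$\omega\le2\rho,\qquad \frac{\sqrt n\kappa}{\rho}\le\ell\le\frac{\sqrt n\kappa}{\rho^2},\qquad 1\le\ell^2\le4J. \tag{11}$$
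The first is clear if $\rho\ge1/2$. Otherwise it follows from $s\ge3/4$ and $\kappa\le2^{1/3}\rho$. The second follows from $\ell^3=n^{3/2}\rho^{-6}(\operatorname{tr}H^3+n^{-1/2}\rho^6)$. The third follows from $\ell^2\le J\omega^2/\rho^2$.

Let $j=N-k$ run over $J+1,\dots,N$. Comparison with integrals gives
$$\sum j^{-1}\le\frac nJ\le n^{1/3}\omega^2\le\ell\omega^2,\qquad \sum j^{-2}\le\frac1J-\frac1N=\frac{\rho^4}{ns}\le\frac{\omega^2}{\ell^2},\qquad \sum j^{-3/2}\le\frac{2\omega}\ell. \tag{12}$$
For the last sum we used $J^{-1/2}-N^{-1/2}\le(1/J-1/N)^{1/2}$.

Let $\Omega_k$ be the event $\Omega$ for the step from $G_k$ to $G_{k+1}$. Let $T$ be the first $k$ at which $\Omega_{k-1}$ or (10) fails. On $\{T>k\}$ we have $\eta_k^2\le2/j$, $b_k\le2\ell^3$ and $\beta_k\le2\beta_0$.

Fix $i\in\{2,3,4\}$. Let $Y_k$ be the term $\mathcal E(m_i)$ in (7) at step $k$, multiplied by the indicator of $\Omega_k\cap\{T>k\}$. Given $Z_1,\dots,Z_k$, its $L^p$ norm is at most $C(j^{-1/2}+\ell^ij^{-1})$, and its mean has modulus at most $C(j^{-1}+\ell^ij^{-3/2})$.

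Subtract the conditional means and apply the Burkholder–Davis–Gundy and Minkowski inequalities. By (12), for any predictable weights with $|g_k|\le1$,
$$\Big\|\max_{l\le n}\Big|\sum_{k<l}g_kY_k\Big|\Big\|_{L^p}\le C\big(\sqrt\ell\,\omega+\ell\omega^2+\ell^{i-1}\omega\big)\le C\omega\,\ell^{i-1}. \tag{13}$$

We apply (13) to the four stopped sums of increments that correspond to (10).

- For $a_k$, the bound is $C\omega\ell^2\le C\omega J$.
- For $b_k$, it is $C\omega\ell^3$.
- For $\beta_k$, the weights are $\beta_k\eta_k^2\le4\beta_0/J$. The bound is $C\omega\beta_0\ell/J\le C\omega\beta_0$.
- For $V_k$, note that $V_{k+1}-V_k=(n-k-1)(\beta_{k+1}-\beta_k)$ and $(n-k-1)\eta_k^2\le2n/N=2\rho^2$. The bound is $C\omega\beta_0\rho^2\ell\le C\omega\beta_0\sqrt n\kappa$.

Each bound is $C\omega$ times the matching threshold in (10). Markov's inequality gives
$$\mathbb P(T\le n)\le C\omega^p+C\sum j^{-p/2}.$$
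If $p>2$, the sum is at most $CJ^{1-p/2}\le C\omega^{p-2}$, since $J\ge\omega^{-2}$ by (12). If $p=2$, the sum is at most $n/J=\rho^2/s$, and $\omega^2\le2\rho^2/s$. This proves (10).

By (9), and since $w_n=V_n$,
$$\beta_0\sqrt n\,L_\epsilon(H)=\epsilon(V_n-n\beta_0)-\lambda_{\min}(G_n^{-1}).$$
The upper bound follows from $G_n\succ0$. For the lower bound, every state satisfies
$$\|P\|\ge\frac{\operatorname{tr}P^3}{\operatorname{tr}P^2}=\frac b{a^2}. \tag{14}$$
If $\epsilon=+1$, then (10) and (11) give
$$\lambda_{\min}(G_n^{-1})\le\frac{\beta_na_n^2}{b_n}\le\frac{9\beta_0J^2}{2\ell^3}\le\frac{9\beta_0\sqrt n\,s^2}{2\rho\kappa^3}\le9\beta_0\sqrt n\,\kappa\,\omega^{-5}.$$
This proves the lower bound. ∎

### 3.4 Choosing the starting point

From now on, $\rho,s,\kappa,\omega$ denote the parameters of $H_y$, viewed as functions of $u$. The eigenvalues of $H_y$ are $h_i=e_i/(\sqrt ny)$, so $\rho^2=\psi_2/y^2$.

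**Theorem 3.**

*(a) The functions $u\rho^2$ and $u\kappa^2$ are nonincreasing. The function $t$ has a unique minimizer $u_*$, namely the point where $\rho=1$. Moreover,*
$$\tau=\frac{u_*\kappa_*}{(2-y_*)\sqrt n}\le\frac{2^{1/3}\delta}{\sqrt r}.$$

*(b) For $u\ge u_*$,*
$$t(u)\le\delta\sqrt{u/u_*},\qquad t(u)\le\frac{\operatorname{tr}\Sigma}n+2u,\qquad \sqrt n\,y\kappa^3\ge\rho^4 .$$

*(c) On $(u_*,\infty)$, $\omega$ takes every value in $(0,1]$. Whenever $\omega\le1$,*
$$\frac{\omega\tau}2\le\frac{u\kappa}{\sqrt n}\le\frac{4\tau}\omega,\qquad 0\le t(u)-\delta\le\frac\tau{\omega^5}.$$

*Proof.* Let $D=-u\,\frac{d}{du}$. Then $De_i=e_i(1+e_i)$ and $D\psi_1=\psi_1+\psi_2$. Also $\psi_2/\psi_1=(1-s)(1-y)$. Differentiating the equation for $y$ gives $D\log y=1-y-s(1-y)^2/(2-y)$. Hence
$$D\log h_i=e_i+y+\frac{s(1-y)^2}{2-y},\qquad \frac{ut'}t=\frac{s(1-y)}{2-y},\qquad t'=\frac{ys}{2-y}. \tag{15}$$

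(a) By Cauchy–Schwarz, $\psi_{k+1}/\psi_k\ge\psi_2/\psi_1$. For $k=2,3$ it follows that
$$D\log\|h\|_k=\frac{\psi_{k+1}}{\psi_k}+y+\frac{s(1-y)^2}{2-y}\ge1-\frac{s(1-y)}{2-y}\ge\frac12 .$$
This proves the monotonicity. In particular, $\rho$ decreases strictly from $\infty$ to $0$. By (15), $t'$ has the sign of $s$, which identifies $u_*$. The formula for $\tau$ is a rewriting of (3).

At $u_*$ we have $1-y=\psi_2/\psi_1\le\max_ie_i$, and so
$$u_*\le\|\Sigma\|\,\frac{2-y_*}{1-y_*}. \tag{16}$$
Since $\sigma_i\le ue_i$, we have $\operatorname{tr}\Sigma\le nu\psi_1$. Thus $r\le n(2-y_*)y_*^2/(1-y_*)^2$, and
$$\frac\tau\delta=\frac{\kappa_*(1-y_*)}{(2-y_*)\sqrt n\,y_*}\le\frac{\kappa_*}{\sqrt r}\le\frac{2^{1/3}}{\sqrt r}. \tag{17}$$

(b) The first bound follows from $ut'/t\le1/2$. The second follows from (2), from $ue_i=\sigma_i+\sigma_ie_i\le\sigma_i+ue_i^2$, and from $\psi_2\le1$. For the third, $\|h\|_1=\sqrt ny/(1-y)$ and $\rho^4\le\|h\|_1\|h\|_3^3$. Hence $\sqrt ny\kappa^3\ge(1-y)\rho^4+y\rho^3\ge\rho^4$.

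(c) The function $\omega$ is continuous, tends to $\infty$ at $u_*$, and tends to $0$ at infinity. By (a) and (11),
$$u\kappa\le\sqrt{uu_*}\,\kappa_*\le\frac{u_*\kappa_*}\rho\le\frac{4\sqrt n\,\tau}\omega .$$

By (15), each $h_i$ decreases on $[u_*,\infty)$. For $x\ge x'\ge0$ we have $x^3-x'^3\le\frac32x(x^2-x'^2)$. Both $\max_ih_i(u_*)$ and $n^{-1/2}$ are at most $\kappa_*$, so $\kappa_*^3-\kappa^3\le3\kappa_*s$. Therefore $\kappa_*^2\le\kappa^2+3s\le4s$. This means $\kappa\ge\omega\kappa_*/2$, which gives the lower bound on $u\kappa/\sqrt n$.

Finally, (15) gives $us'=D\rho^2\ge2\sum_ih_i^2(e_i+y)\ge2\sqrt ny\kappa^3$. Hence $t'\le ys\le uss'/(2\sqrt n\kappa^3)$. Since $u/\kappa^3$ increases, integration from $u_*$ yields
$$t(u)-\delta\le\frac{us^2}{4\sqrt n\kappa^3}=\frac{u\kappa}{4\sqrt n\,\omega^4}\le\frac\tau{\omega^5}.\qquad∎$$

### 3.5 Matching $\Delta$ and $\delta$

We can now prove the main result.

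**Theorem 4.** *Assume $Q(p,K)$ with $p>2$. For all $n,d\ge1$, all $\Sigma\ne0$ and all $x>0$,*
$$\mathbb P\big(|\Delta-\delta|>x\tau\big)\le C\,x^{-(p-2)/6}, \tag{18}$$
*where $C$ depends only on $p$ and $K$. In particular, if $p>8$, then*
$$|\mathbb E\Delta-\delta|\le\mathbb E|\Delta-\delta|\le C\tau\le 2^{1/3}C\,\delta/\sqrt r. \tag{19}$$
*Under $Q(2,K)$ alone, $\mathbb E\Delta\le C\delta$.*

*Proof.* Fix $u>u_*$ with $\omega\le1$, and write $t=t(u)$ and $z_0=\kappa/\sqrt n$. We apply Theorem 2 at most four times, always to some $H_v$ with $v\ge y$. The total failure probability is at most $C\pi$, where $\pi$ is computed for $H_y$. We work outside the failure event.

*Upper bound.* Take $v=y+z_0$. Then $L_+(H_v)\le\sqrt nz_0$, so (5) gives $f(\beta_v(1-y))\le t+uz_0$. Since $\beta_v(1-y)\le1$, we get $f(1)\le t+uz_0$.

For the other end of the spectrum, we claim that
$$\lambda_{\max}(\Sigma-\hat\Sigma)\le t+uz_0-\min(1,2\psi_1)\,(u-\|\Sigma\|). \tag{20}$$
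If $\psi_1\ge v$, then $y\ge1/2$ and $t\ge u$, so (20) follows from $\hat\Sigma\succeq0$. Otherwise $\beta^-=1-\psi_1/v$ is positive. Conjugating the inequality $L_-(H_v)\le\sqrt nz_0$ by $\Sigma^{1/2}$ gives
$$\Sigma-\hat\Sigma\preceq u(v-\psi_1)I+\big(1-\beta^-(1+y)\big)\Sigma .$$
The last coefficient is at most $1-(1-\psi_1/y)(1+y)=2\psi_1$. Since $u(v+\psi_1)=t+uz_0$, (20) follows. Altogether,
$$\Delta\le t+uz_0. \tag{21}$$

*Lower bound.* Put $z=10\omega^{-5}z_0$. Suppose first that $5z\le y$. The bound $L_+(H_y)\ge-\sqrt nz$ and (5) give
$$f(1-\beta_yz)\ge t .$$
Now take $v=y+5z\le2y$, so that $\beta_v\ge\beta_y/2$. The bound $L_+(H_v)\le\sqrt nz$ and (5) give
$$f(1-2\beta_yz)\le f\big(\beta_v(1-y-4z)\big)\le t+5uz .$$
By convexity, $\Delta\ge f(1)\ge2f(1-\beta_yz)-f(1-2\beta_yz)\ge t-5uz$.

Suppose next that $5z>y$. We show that $\Delta\ge t-8uy$. This is trivial if $y\le1/2$, since then $t\le2uy$. Let $y>1/2$. From $\sigma_i\le ue_i$ we get $\|\Sigma\|_F/n\le u\rho/\sqrt n\le u\omega$. By (1) and Theorem 3(b), outside a further event of probability $(K\omega)^p$,
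$$\Delta\ge\frac{Z_1^T\Sigma Z_1}n-u\ge\frac{\operatorname{tr}\Sigma}n-2u\ge t-4u\ge t-8uy .$$
In all cases, therefore, $\Delta\ge t-40uz$.

*Conclusion.* By Theorem 3(c), the two bounds give $|\Delta-\delta|\le1600\,\omega^{-6}\tau$ with probability at least $1-C\omega^{p-2}$. Every $\omega\in(0,1]$ is available, so (18) follows. Integrating (18) gives (19).

For $p=2$, take $u=x^2u_*$ with $x\ge2$. Theorem 3 gives $\rho\le1/x$, and hence $\omega\le1$. It also gives $t\le x\delta$ and $uz_0\le2x\tau\le3x\delta$. By (21), $\mathbb P(\Delta>4x\delta)\le Cx^{-2}$, which proves the last assertion. ∎

### 3.6 Double-checking optimality

#### 3.6.1 The fluctuation scale

**Theorem 5.** *Let the $Z_i$ be standard Gaussian. For each $x\ge1$ there is $c(x)>0$ such that $\mathbb P(\Delta\ge\delta+x\tau)\ge c(x)$ for all $n,d,\Sigma$. Consequently, with absolute constants,*
$$c\tau^2\le\operatorname{Var}\Delta\le\mathbb E(\Delta-\delta)^2\le C\tau^2,\qquad \inf_{\mu\in\mathbb R}\mathbb E|\Delta-\mu|\ge c\tau .$$

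*Proof.* We first deduce the consequences. The upper bound is (18) with $p=15$. Also by (18), $\mathbb P(\Delta\le\delta+x_0\tau)\ge1/2$ for an absolute $x_0$. The first assertion with $x=x_0+1$ then gives both lower bounds.

To prove the first assertion, we stop the barrier early and tilt the remaining samples along one direction. Below, $\lesssim$ and $\asymp$ hide constants that depend only on $x$. In Steps 1–3 we assume $n\ge n_0(x)$ for a sufficiently large $n_0(x)$.

*Step 1: reduction.* Choose an absolute $\omega_0\le1$ such that the event in Theorem 2, with $p=3$, has probability at least $1/2$ whenever $\omega\le\omega_0$. Choose $u$ with $\omega=\omega_0$, and put $z=x\kappa/\sqrt n$ and $v=y+z$. By Theorem 3(c), $t(u)+uz\ge\delta+x\omega_0\tau/2$. Since $x$ is arbitrary, it suffices to prove that $\mathbb P(f(1)\ge t(u)+uz)\gtrsim1$.

The function $v\mapsto1/\beta_v=v/(v+\psi_1)$ is concave. At $v=y$, its value and its slope both equal $1-y$. Hence $\beta_v(1-y+z)\ge1$. By (5), with $2z$ in place of $z$, it now suffices to prove
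$$\mathbb P\big(L_+(H_v)\ge2x\kappa\big)\gtrsim1. \tag{22}$$

We have $\rho\ge\omega_0/2$ and $s=\kappa^2/\omega_0^2$. Theorem 3(b) gives $z/y\le x\kappa^4/\rho^4\lesssim s$. Since $H_v=(y/v)H_y$, each parameter of $H_v$ is comparable to the same parameter of $H_y$. For the process started from $H_v$ with $\epsilon=+1$, (11) then gives
$$J\asymp\ell^2\asymp n\kappa^2,\qquad n^{2/3}\lesssim J\lesssim n .$$

*Step 2: stopping early.* Put $m=\lfloor\omega_0^2\min(J,n)/8\rfloor\asymp J$ and $k=n-m$. Condition on values of $Z_1,\dots,Z_k$ for which the process is defined up to time $k$ and satisfies (10) at that time. Such values have probability at least $1/2$.

Write $G,P,\beta$ for $G_k,P_k,\beta_k$. We have $J/2\le a_k\le2J$ and $b_k\ge\ell^3/4$. With (14), this gives
$$m\|P\|_F^2\le\omega_0^2/4,\qquad \sqrt m\,\|P\|\gtrsim1. \tag{23}$$
Let $S=\sum_{i>k}Z_iZ_i^T$. By (9),
$$\beta_0\sqrt n\,L_+(H_v)=\big[\lambda_{\max}(S-G^{-1})-m\beta\big]+[V_k-n\beta_0].$$
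Recall that $\beta\asymp\beta_0$ and $\sqrt n\kappa\asymp\sqrt m$. For a suitable $x_1>0$ depending only on $x$, (22) therefore follows from
$$\mathbb P(S\not\prec B)\gtrsim1,\qquad B=G^{-1}+\beta(m+x_1\sqrt m)I. \tag{24}$$

*Step 3: change of measure.* Let $g$ be a top unit eigenvector of $G$, and let $\Pi=I-gg^T$. For $0<\Theta\le\sqrt m/4$, define a state $\tilde G\preceq G$ by
$$\tilde G^{-1}=G^{-1}+\Theta\beta\sqrt m\,\Pi .$$
Then $\beta/\tilde\beta=1+\beta\operatorname{tr}(G-\tilde G)\le1+\Theta\sqrt m\|P\|_F^2$. By (23),
$$\beta\Big(1-\frac{\Theta}{2\sqrt m}\Big)\le\tilde\beta\le\beta .$$

Apply Theorem 2 to the last $m$ samples and the matrix $\tilde H=\sqrt m\,\tilde\beta\tilde G$. By (23), its parameters satisfy
$$\omega_0\ge\tilde\omega\ge\tilde\kappa\ge\|\tilde H\|\ge\tfrac12\sqrt m\|P\|\gtrsim1 .$$
Thus, with probability at least $1/2$,
$$\lambda_{\max}(S-\tilde G^{-1})\ge\tilde\beta(m-C_1\sqrt m)\ge\beta\big(m-(\Theta/2+C_1)\sqrt m\big),$$
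where $C_1$ depends on $x$ but not on $\Theta$. Take $\Theta=2(x_1+C_1)$, which is allowed when $n\ge n_0(x)$. The last display then says that
$$S\not\prec B_1:=B-\Theta\beta\sqrt m\,gg^T .$$

The vector $g$ is an eigenvector of $B$ with eigenvalue at least $\beta m$. Hence $B=MB_1M$, where $M=\Pi+\vartheta gg^T$ and $0\le\vartheta^2-1\le2\Theta/\sqrt m$. We have shown that $\mathbb P(MSM\not\prec B)\ge1/2$.

The density of $(MZ_i)_{i>k}$ with respect to the law of $(Z_i)_{i>k}$ has second moment $(1-(\vartheta^2-1)^2)^{-m/2}\le e^{4\Theta^2}$. Cauchy–Schwarz gives $\mathbb P(S\not\prec B)\ge e^{-4\Theta^2}/4$. This proves (24).

*Step 4: the case $n<n_0(x)$.* We first check that $u_*\le4\|\Sigma\|_F$. This is clear if $u_*\le2\|\Sigma\|$. Otherwise $e_i\le2\sigma_i/u_*$ at $u_*$, while $\|e\|_2=\sqrt ny_*\ge1/2$ by Theorem 3(b).

We also have $\Delta\ge Z_1^T\Sigma Z_1/n-u_*$, $\delta\le\operatorname{tr}\Sigma/n+2u_*$ and $\tau\le2u_*$. With $x_2=4n_0(3+2x)$, it therefore suffices to bound from below the probability of
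$$Z_1^T\Sigma Z_1\ge\operatorname{tr}\Sigma+x_2\|\Sigma\|_F .$$
Under the Gaussian law with covariance $I+x_2\Sigma/\|\Sigma\|_F$, the right side is the mean of the left side. A centered Gaussian quadratic form has kurtosis at most $15$, so under that law the event has probability at least $1/60$. The relative entropy of that law with respect to the standard one is at most $x_2^2/4$. By the entropy inequality, the standard probability of the event is at least $\exp(-60(x_2^2/4+\log2))$. ∎

**Remark 2.** The worst-case rate $r^{-1/2}$ is attained. Let $\Sigma=\operatorname{diag}(1,\frac14,\dots,\frac14)$ and $n\ge36d$. At $u_*$ we have $e_i\le1/3$ for $i>1$, and $\|e\|_2^2=ny_*^2=(1-y_*)\|e\|_1$. These imply $\|e\|_2\le2\sqrt d$, then $y_*\le1/3$, and then $\kappa_*^2\ge h_1^2\ge1/2$. By (17), $\tau\asymp\delta/\sqrt r$.

Theorem 5 cannot hold under (1) alone, since $\Delta=0$ for random signs when $d=1$.

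#### 3.6.2 The moment condition

**Theorem 6.** *Let all coordinates of the $Z_i$ be independent copies of a centered variable $\zeta$ with variance one. Then*
$$\lim_{r_0\to\infty}\ \sup_{n,\,d,\,\Sigma:\ r\ge r_0}\mathbb E\Big|\frac\Delta\delta-1\Big|=0\quad\Longleftrightarrow\quad\mathbb E\zeta^4<\infty .$$

*Proof.* Suppose that $\mathbb E\zeta^4<\infty$, and fix $\vartheta\in(0,1/2)$. By truncating and standardizing, write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is a bounded, centered function of $\zeta$ with variance one and $\|\zeta''\|_{L^4}\le\vartheta$.

Let $M(x)=M_0+xM_1+x^2M_2$ be the sample covariance built from the entries $\zeta'+x\zeta''$, minus its expectation. For $|x|\le1/(2\vartheta)$, these entries have standard deviation in $[1/2,3/2]$ and $L^4$ norm at most $\|\zeta\|_{L^4}+1$. The last assertion of Theorem 4 gives $\mathbb E\|M(x)\|\le C_\zeta\delta$, with $C_\zeta$ independent of $\vartheta$.

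Evaluating at $x=0$ and $x=\pm1/(2\vartheta)$ shows that $\mathbb E\|M_j\|\le C'_\zeta\vartheta^j\delta$ for $j=1,2$. Since $\Delta=\|M(1)\|$, we get $\mathbb E\big|\Delta-\|M_0\|\big|\le2C'_\zeta\vartheta\delta$. The entries $\zeta'$ are bounded, so (19) applies to $\|M_0\|$. Let $r_0\to\infty$ and then $\vartheta\to0$.

Conversely, let $\mathbb E\zeta^4=\infty$ and $\Sigma=I_d$ with $d\ge r_0$ fixed. As $n\to\infty$, $\sqrt n\delta\to2\sqrt d$. On the other hand, $\sqrt n\Delta\ge|n^{-1/2}\sum_i(Z_{i1}^2-1)|$, and this sequence is not tight, by the converse of the central limit theorem. The supremum is therefore infinite for every $r_0$. ∎

### 3.7 Practical utilization

Computing $\delta$ and $\tau$ requires only solving the monotone scalar equation $\rho(u)=1$. In the proportional regime, the same two numbers also give the first correction to the formula of [1].

We use the following result [13, Corollary 1.4]. Let $n/d\to\alpha\in(0,\infty)\setminus\{1\}$. Let the $Z_i$ be centered and satisfy $Q(p,K_p)$ for every $p$, with $K_p$ independent of $n$. Let $\Gamma$ have eigenvalues $\gamma_i$ in a fixed compact subset of $(0,\infty)$, and let $\chi_+$ be the critical point in $(0,1/\|\Gamma\|)$ of
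$$F(\chi)=\frac1\chi+\frac1n\sum_i\frac{\gamma_i}{1-\chi\gamma_i}.$$
If $1-\chi_+\|\Gamma\|$ stays bounded away from zero, then
$$n^{2/3}\big(F''(\chi_+)/2\big)^{-1/3}\big(\lambda_{\max}(\Gamma^{1/2}W\Gamma^{1/2})-F(\chi_+)\big)\Rightarrow\mathrm{TW}_1. \tag{25}$$

**Theorem 7.** *Let $n$, $d$ and the $Z_i$ be as just described. Suppose that the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ and that $u_*-\|\Sigma\|$ stays bounded away from zero. Then $\tau\asymp n^{-2/3}$, and $(\Delta-\delta)/\tau$ converges to $\mathrm{TW}_1$ in distribution and in all moments. In particular,*
$$\mathbb E\Delta=\delta+\big(\mathbb E\,\mathrm{TW}_1+o(1)\big)\tau,\qquad \mathbb E\,\mathrm{TW}_1\approx-1.2065 .$$

*Proof.* The hypotheses bound $\psi_1(u_*)$ and $\psi_3(u_*)$ from above. By (16), $u_*$, $y_*$ and $1-y_*$ then have order one. Hence $\tau\asymp n^{-2/3}$.

For $t>0$ put $\Gamma=\Sigma(\Sigma+tI)^{-1}$. Then $f(1)\le t$ if and only if $\lambda_{\max}(\Gamma^{1/2}W\Gamma^{1/2})\le1$. For this $\Gamma$,
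$$F(\chi)=\frac1\chi+\frac1n\sum_i\frac{\sigma_i}{t-(\chi-1)\sigma_i}.$$
At $t=\delta$ and $\chi=1/(1-y_*)$, the denominators equal $y_*(u_*-\sigma_i)/(1-y_*)$ and are bounded below. At that point,
$$F=1,\qquad F'=0,\qquad \frac{F''}2=(1-y_*)^3\Big(1+\frac{\psi_3(u_*)}{y_*^3}\Big),\qquad \partial_tF=-\frac{(1-y_*)(2-y_*)}{u_*}.$$
Now take $t=\delta+x\tau$. The critical point and $F''$ change by $O(\tau)$, and
$$F(\chi_+)=1-xn^{-2/3}\big(F''(\chi_+)/2\big)^{1/3}+O(\tau^2).$$
So (25) gives $(f(1)-\delta)/\tau\Rightarrow\mathrm{TW}_1$.

For each fixed $\omega\in(0,1]$, the corresponding $u\le u_*/\rho^2\le4u_*/\omega^2$ is bounded. By (20) with $p=3$, for large $n$ we have $\lambda_{\max}(\Sigma-\hat\Sigma)\le\delta-c(\omega)$ with probability at least $1-C\omega$. Hence $\mathbb P(\Delta=f(1))\to1$. Finally, (18) gives uniform integrability of every power of $(\Delta-\delta)/\tau$. ∎

**Remark 3.** The gap condition holds for the spectra simulated in [1], where the $\sqrt{\sigma_i}$ are equally spaced in $[0.5,1]$. Indeed, $\psi_2(u_*)<1$, whereas for these spectra $\psi_2(u)\to\infty$ whenever $u-\|\Sigma\|\to0$.

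## 4 Conclusion

The spectral norm error of the sample covariance equals $\delta$ up to fluctuations of size $\tau$, for every sample size and covariance. The only distributional input is an $L^p$ bound on quadratic forms for some $p>2$. For Gaussian data, no deterministic quantity approximates the error more closely, up to an absolute constant. For i.i.d. coordinates, a finite fourth moment is necessary and sufficient for the uniform first-order formula.

We have not optimized the tail exponent $(p-2)/6$ or the resulting threshold $p>8$ in (19). We also do not identify the limit laws of $(\Delta-\delta)/\tau$ outside the setting of Theorem 7.
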